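# A Sharp Threshold for Approximating High-Order Moments of Polling Systems under the Binomial-Exhaustive Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the order of a mixed moment can be before its approximation becomes intractable, for the steady-state queues of a polling system under the binomial-exhaustive policy (BEP). Hu, Dong and Perry proved that moments of fixed order are asymptotic to powers of the fluid model as the switchover times grow. We let the order $p$ grow as well, and compare it with an explicit scale $N$ that is proportional to the switchover times. For exponential service times and deterministic switchover times, the worst-case complexity changes exactly at $p=N$. If $p\le(1-\delta)N$, a convex program gives the moment within a constant factor in time polynomial in $\log p$ and the size of the system, provided the load is bounded away from one and the per-cycle selection probabilities away from zero. If $p\le(1+\delta)N$ is allowed, approximation within a factor $\exp(p^{1-\eta})$ is NP-hard for every $\eta\in(0,1)$. Finally, for a fixed light-tailed system whose switchover times are sums of $n$ i.i.d. terms, the convex program is asymptotically exact when $p=o(n)$, whereas the fluid approximation of a marginal moment is asymptotically exact if and only if $p=o(\sqrt n)$.

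## 1. Introduction

In a polling system, one server is shared by several queues and loses time whenever it moves between them. Under branching-type policies, the joint transform of the queue lengths at a polling epoch is known, and every moment is determined by a linear system, the buffer occupancy equations. With $K$ queues and $I$ stages in the polling table, the system for the mixed moments of order $p$ has $IK^p$ unknowns.

Hu, Dong and Perry (2020), henceforth HDP, proposed a way around this growth. They proved that, under BEP and with switchover times of order $n$, the $p$th moment of a queue is asymptotic to the $p$th power of its mean as $n\to\infty$. The means solve the balance equations of a fluid model, so the cost of the approximation does not depend on $p$. The guarantee, however, is for fixed $p$, and their simulations show the accuracy deteriorating as $p$ increases.

This leaves two questions. Up to what order is the fluid approximation valid? Up to what order can *any* efficient scheme be valid? We show that the answers are $\sqrt n$ and $n$, respectively. For the second question, which we pose in the worst case over systems, we identify the exact constant.

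### 1.1. Background and Related Literature

The branching structure of polling systems is due to Resing (1993). It underlies the descendant set method of Konheim et al. (1994), and our Proposition 3.1 is a version of that method. Choudhury and Whitt (1996) compute distributions and moments by transform inversion. Large switchover times are studied by van der Mei (1999) and Winands (2011). Necessary and sufficient conditions for the existence of stationary moments of multitype branching processes with immigration are given by Kevei and Wiandt (2020). We are not aware of earlier work that lets the order of a polling moment grow with the switchover times, or that gives a complexity lower bound for approximating it.

Bounding a moment by an optimized moment generating function (m.g.f.) is classical. Ahle (2022) uses this bound for Poisson and binomial variables, where the square-root scale already appears, and Khorunzhiy (2020) obtains asymptotics for high moments of a single compound Poisson variable. The multivariate bound resembles the capacity of Gurvits (2008). What we add on the algorithmic side is an error estimate that is independent of $K$ and $I$ and holds all the way up to the threshold.

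On the side of lower bounds, Baldoni et al. (2011) show that integrating a polynomial of unbounded degree over a simplex is NP-hard. Our reduction uses the gap version of set cover of Bellare et al. (1993). It also uses the idea, found in Natarajan (1995) and Arora et al. (1997), that exact covers are the sparsest solutions of a linear system.

### 1.2. Summary of Our Contribution

The scale $N$ is defined in (2.2) from the mean queue lengths and the decay rate of the busy period. We establish the following results.

**Hardness above the threshold.** With exponential service times and deterministic switchover times, it is NP-hard to approximate mixed moments of order $p\le(1+\delta)N$ within a factor $\exp(p^{1-\eta})$, even in time polynomial in $p$ (Theorem 4.1). Polynomial factors remain NP-hard when all parameters are written in unary. The hard systems are lightly loaded, and their tables and rates vary with the instance.

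**Tractability below the threshold.** For light-tailed systems and $p\le(1-\delta)N$, a convex program in at most $K$ variables has relative error $O(p/N)$, with an explicit constant (Theorem 5.1). With exponential service times, deterministic switchover times and load at most $1-\delta$, it is within a constant factor throughout this range. It can then be solved in time polynomial in the binary input length and the reciprocal of the smallest per-cycle selection probability (Theorem 5.2).

**The range of the fluid approximation.** For a fixed light-tailed system whose switchover times are sums of $n$ i.i.d. terms, HDP's approximation extends to mixed moments of order $o(\sqrt n)$. For marginal moments this range is exact (Corollary 6.1). Under any other switching policy, a marginal approximation of the form $x_n^p$ with $x_n=O(n)$ also fails at some order $O(\sqrt n)$, if the preceding switchover has mean of order $n$ (Proposition 6.1).

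### 1.3. Notation

For vectors $x$ and $\alpha$ we write $x^\alpha:=\prod_kx_k^{\alpha_k}$. Logarithms are natural. An algorithm approximates $M>0$ *within a factor* $F$ if it returns a rational number within $\log F$ of $\log M$. We repeatedly use the inequality
$$y^a\le\Big(\frac{a}{e\theta}\Big)^ae^{\theta y},\qquad y\ge0,\quad a,\theta>0.\tag{1.1}$$

### 1.4. Organization

Section 2 describes the model, and Section 3 derives the transform used in all the proofs for BEP. Section 4 proves the lower bound and Section 5 the matching upper bound. Section 6 treats the fluid approximation, and Section 7 concludes.

## 2. The Model

Queue $k\in\{1,\dots,K\}$ has Poisson arrivals of rate $\lambda_k>0$ and service times distributed as $S_k$, with mean $1/\mu_k$. The server runs periodically through stages $1,\dots,I$. At stage $i$ it visits queue $\pi(i)$ and then incurs a switchover time distributed as $V_i$. All primitives are independent, and $s:=\sum_i\mathbb E[V_i]>0$.

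**Definition 2.1 (BEP).** Stage $i$ has a parameter $r_i\in[0,1]$. When the visit begins, each customer in queue $\pi(i)$ is selected independently with probability $r_i$. The server serves the selected customers and all customers who join that queue during the visit.

We assume that
$$\rho:=\sum_k\frac{\lambda_k}{\mu_k}<1\qquad\text{and}\qquad r_*:=\min_k\Big(1-\prod_{i:\pi(i)=k}(1-r_i)\Big)>0,$$
so that the system is stable (Fricker and Jaibi 1994). As in Theorem 4.1 of HDP, we assume *light tails*: each $S_k$ has a finite m.g.f. near zero, and $\psi_i(u):=\log\mathbb E[e^{uV_i}]$ is finite for all $u$.

Let $Q$ be the steady-state queue vector at the polling epoch of stage 1. Other stages are covered by rotating the table. Its mean $q$ is the unique solution of a linear system with $IK$ unknowns, evaluated at stage 1 (HDP, Theorem 5.1). We study
$$M(\alpha):=\mathbb E[Q^\alpha],\qquad\alpha\in\mathbb Z_+^K,\qquad p:=\sum_k\alpha_k\ge1.$$
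The fluid approximation of $M(\alpha)$ is $q^\alpha$. Queue $k$ is *observed* if $\alpha_k>0$, and we assume $q_k>0$ for the observed queues.

**The scale.** Define
$$h_k(u):=\lambda_k\big(\mathbb E[e^{uS_k}]-1\big),\qquad H:=\sum_kh_k,\qquad\gamma:=\sup_{u\ge0}\{u-H(u)\}\in(0,\infty).\tag{2.1}$$
The number $\gamma$ is the exponential decay rate of the busy period of the $M/G/1$ queue fed by all $K$ arrival streams. Set
$$N:=\min_{k\text{ observed}}\ q_k\min\{1,\gamma/\lambda_k\}.\tag{2.2}$$
Multiplying all mean switchover times by $n$ multiplies $q$ and $N$ by $n$.

**Basic instances.** A *basic instance* consists of a vector $\alpha$ and a system with exponential service times, deterministic switchover times and rational parameters. These are the distributions used in HDP's experiments. With $\mu:=\min_k\mu_k$, a basic instance satisfies
$$\mu(1-\sqrt\rho)^2\le\gamma\le\mu.\tag{2.3}$$
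Indeed, $H(u)\le\rho u/(1-u/\mu)$ for $u<\mu$, and taking $u=\mu(1-\sqrt\rho)$ gives the lower bound. The upper bound holds because $H(u)=\infty$ for $u\ge\mu$.

## 3. Moment Generating Functions in Steady State

Let time 0 be the polling epoch at which $Q$ is observed. Divide the past into *segments*, namely switchovers and visits, and number them $\sigma=1,2,\dots$ backward from time 0. Let $T_\sigma$ be the length of segment $\sigma$ and $J_\sigma$ the number of services in it. For a visit, $k(\sigma)$ is the queue visited. For a switchover, $\psi_\sigma$ is the corresponding $\psi_i$.

We toss all the selection coins of a customer when that customer arrives. Let $a_{\sigma k}$ be the probability that a customer joining queue $k$ during $\sigma$ is still present at time 0. For a visit $\sigma'$, let $P_{\sigma\sigma'}$ be the probability that a customer joining queue $k(\sigma')$ during $\sigma$ is served in $\sigma'$. Put $P_{\sigma\sigma'}:=0$ when $\sigma'$ is a switchover. These numbers depend only on the table and the $r_i$, and
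$$a_{\sigma k}+\sum_{\sigma':k(\sigma')=k}P_{\sigma\sigma'}=1.$$

**Proposition 3.1.** *Let $\theta_k\ge0$, $c_\sigma\ge0$ and $\zeta_\sigma\ge1$, and put*
$$\Phi:=\theta\cdot Q+\sum_\sigma(c_\sigma T_\sigma+J_\sigma\log\zeta_\sigma).$$
*Then $\log\mathbb E[e^\Phi]=\sum_{\sigma\text{ switchover}}\psi_\sigma(U_\sigma)$, where $U$ is the minimal solution in $[0,\infty]$ of*
$$U_\sigma=c_\sigma+\sum_k\lambda_ka_{\sigma k}(e^{\theta_k}-1)+\sum_{\sigma'}P_{\sigma\sigma'}\lambda_{k(\sigma')}\Big(\zeta_{\sigma'}\mathbb E\big[e^{U_{\sigma'}S_{k(\sigma')}}\big]-1\Big).\tag{3.1}$$
*Moreover, $U\le\bar U$ for every nonnegative $\bar U$ that satisfies (3.1) with "$\ge$" in place of "$=$".*

*Proof.* Call a customer a child of the switchover or service during which it arrives. The families descending from different switchovers are independent. A system started empty at a past switchover consists of the families of that switchover and of the later ones. Letting the start recede shows that the superposition of all the families is the stationary system.

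Consider an interval of length $t$ in segment $\sigma$. It contributes $c_\sigma t$ to $\Phi$. Each of its class-$k$ children contributes $\theta_k$ if it is present at time 0. A child served in $\sigma'$ contributes $\log\zeta_{\sigma'}$ plus the contribution of its own service interval.

By Poisson marking and induction on $g$, the contribution of the interval and its first $g$ generations has exponential moment $\exp(tU^{(g)}_\sigma)$. Here $U^{(0)}=c$, and $U^{(g+1)}$ is the right side of (3.1) evaluated at $U^{(g)}$. These iterates increase to the minimal solution and stay below every $\bar U$ as in the statement. Monotone convergence completes the proof. ∎

**The transform of the queue.** Taking $c=0$ and $\zeta=1$ gives $\Lambda(\theta):=\log\mathbb E[e^{\theta\cdot Q}]$. For a switchover $\sigma$, write $U_\sigma=\sum_kb_k$, where $b_k$ collects the class-$k$ terms of (3.1). At $\sigma=1$ we have $b_k=\lambda_k(e^{\theta_k}-1)$. Moving backward across a visit to queue $k$ with parameter $r$ changes only $b_k$:
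$$b_k\leftarrow(1-r)b_k+rh_k(y),\qquad\text{where}\quad y=\sum_{l\ne k}b_l+h_k(y).\tag{3.2}$$
Here $y$ is the smallest nonnegative root, and it is the value of $U$ at that visit. This is the recursion in Proposition 3.1 of HDP.

**A mixed Poisson representation.** Customers who are present at time 0 have no influence on the lengths $T_\sigma$. By Poisson thinning, given these lengths the $Q_k$ are independent Poisson variables with means $\lambda_kX_k$, where
$$X_k:=\sum_\sigma a_{\sigma k}T_\sigma.$$
Let $B_\ell(x)=\sum_j{\ell\brace j}x^j$ be the $\ell$th moment of a Poisson variable with mean $x$. Then
$$M(\alpha)=\mathbb E\Big[\prod_kB_{\alpha_k}(\lambda_kX_k)\Big],\qquad x^\ell\le B_\ell(x)\le(x+\ell)^\ell.\tag{3.3}$$
The upper bound follows from the estimate ${\ell\brace j}\le\binom\ell j\ell^{\ell-j}$ for the Stirling numbers.

## 4. Hardness of Approximation above the Threshold

**Theorem 4.1.** *Fix $\delta,\eta\in(0,1)$ and $C\in\mathbb N$. Consider basic instances in which*
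$$p\le(1+\delta)N,\qquad\rho\le\delta,\qquad r_*=1,\qquad I\le p^\eta,$$
*and all switchover times are equal.*

*(i) It is NP-hard to approximate $M(\alpha)$ within a factor $\exp(p^{1-\eta})$, even if $\alpha$ is written in unary.*

*(ii) It is NP-hard to approximate $M(\alpha)$ within a factor $p^C$, even if all numerators and denominators in the input are written in unary.*

In the systems we construct, the moment is driven by exceptionally long services of rare customers. The parameters $r_i$ control how much of the backlog created by such a service survives in each queue. The moment is large when a few long services can raise all the observed queues equally, and this is an exact cover problem.

The proof uses two lemmas, which are proved in Section 4.1, and the following result of Bellare et al. (1993), in the form given by Arora et al. (1997).

> **Gap exact cover.** Given nonempty sets $E_1,\dots,E_m\subseteq\{1,\dots,d\}$ and an integer $t\ge1$, it is NP-hard to distinguish between two cases. YES: some collection of at most $t$ of the sets partitions $\{1,\dots,d\}$. NO: no collection of at most $2t$ of the sets covers $\{1,\dots,d\}$.

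*Proof of Theorem 4.1.* We may assume that $\eta$ is rational, $d\ge2$ and $t\le m$. By repeating sets, we may also assume that $m$ exceeds any given constant.

**The system.** For $j\le m$ and $k\le d$, define
$$\beta_j:=1-\frac{m+1-j}{m^2},\qquad\omega_{jk}:=\beta_j+\frac{\mathbf 1\{k\in E_j\}}{m^2},\qquad\nu_j:=\frac1d\sum_{k=1}^d\omega_{jk},$$
and put $\omega_{m+1,k}:=1$. Then $1-1/m\le\omega_{1k}\le\dots\le\omega_{m+1,k}=1$.

There are $d$ *element queues* and $m$ *set queues*. The table begins with a visit to each element queue, with $r=1$. It continues with blocks $j=1,\dots,m$. Block $j$ visits set queue $j$ with $r=1$, and then each element queue $k$ with $r=1-\omega_{jk}/\omega_{j+1,k}$. Thus $I=d+m(d+1)$ and $r_*=1$.

Every switchover time equals $n:=(dm)^R$ for a constant integer $R\ge2$, so $s=In$. Each element queue has arrival rate $s$ and service rate $128ds^2$. Set queue $j$ has arrival rate $\varepsilon$ and service rate $\nu_j$. We will choose $R$ and $\varepsilon$ so that
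$$s\ge2^{14}m^2,\qquad\varepsilon\le s^{-10},\qquad(m+1)\log\frac1\varepsilon\le g:=\frac{s}{64d^3m^6}.\tag{4.1}$$
In particular, $\rho\le1/(128s)+2m\varepsilon\le1/s$, which is at most $\min\{\delta,1/4\}$ for large $m$.

**The moment.** In the cycle that ends at time 0, let $W_j$ be the length of the visit to set queue $j$. Let $Y$ be the total length of the visits to element queues in that cycle, and $J$ the number of customers served at set queues.

A customer who joins element queue $k$ during the visit to set queue $j$ is present at time 0 with probability $\prod_{i=j}^m\omega_{ik}/\omega_{i+1,k}=\omega_{jk}$. No customer from an earlier cycle is present. Hence
$$X_k=x_k+\sum_j\omega_{jk}W_j+Y_k,\qquad0\le Y_k\le Y,\qquad x_k:=n\sum_{\sigma\text{ switchover}}a_{\sigma k}.\tag{4.2}$$
Among the $I$ switchovers of this cycle, fewer than $d$ have $a_{\sigma k}=0$. For the others, $a_{\sigma k}$ is one of $\omega_{1k},\dots,\omega_{m+1,k}$. Therefore $(1-1/m)^2s\le x_k\le s$. Also, $x_k$ is a multiple of $n/m^2$, and hence of $d$.

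We observe only the element queues, with the integer exponents
$$\alpha_k:=\frac{x_k+w}{d},\qquad w:=\frac sm.$$
Then $\alpha_k\le2s/d\le s$ and $s/2\le p\le(1+1/m)s$. By (2.3) we have $\gamma\le1$, and so
$$N=\gamma\min_k\mathbb E[X_k]\ge(1-1/m)^3(1-s^{-1/2})^2s.$$
Thus $p\le(1+\delta)N$ for large $m$, and $I\le p^\eta$ for large $R$. By (3.3),
$$s^p\,\mathbb E\Big[\prod_kX_k^{\alpha_k}\Big]\le M(\alpha)\le s^p\,\mathbb E\Big[\prod_k(X_k+1)^{\alpha_k}\Big].\tag{4.3}$$
We compare $M(\alpha)$ with
$$M_0:=s^pe^{-w}\prod_k(x_k+w)^{\alpha_k}.$$

**The YES case.** Let $\{E_j:j\in A\}$ be a partition with $|A|\le t$. The sum $\sum_{j\in A}\omega_{jk}$ does not depend on $k$, so it equals $\nu:=\sum_{j\in A}\nu_j$.

Consider the following event. For each $j\in A$, a customer joins set queue $j$ during the switchover just before its last visit, and the first such customer has service time at least $w/\nu$. This event has probability $(1-e^{-\varepsilon n})^{|A|}e^{-w}\ge\varepsilon^te^{-w}$. On it, $X_k\ge x_k+w$ for every $k$. By (4.3),
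$$M(\alpha)\ge\varepsilon^tM_0.\tag{4.4}$$

**The NO case.** Put
$$u_0:=1-\frac1{2s},\qquad\zeta:=\frac1{128s^2m\varepsilon},\qquad\Phi:=u_0\sum_j\nu_jW_j+2Y+J\log\zeta.$$
By (4.1), $\zeta^{-2}\le s^5\varepsilon^2\le\varepsilon^{3/2}$. In particular $\zeta\ge1$.

**Lemma 4.1.** $\mathbb E[e^\Phi]\le2$.

**Lemma 4.2.** *In the NO case, with probability one,*
$$s^p\prod_k(X_k+1)^{\alpha_k}\le30M_0\,(\zeta^{-2t}+e^{-g})\,e^\Phi.$$

Both $\zeta^{-2t}$ and $e^{-g}$ are at most $\varepsilon^{t+1/2}$. The two lemmas and (4.3) therefore give
$$M(\alpha)\le120\,\varepsilon^{1/2}\cdot\varepsilon^tM_0.\tag{4.5}$$

**Choice of parameters.** The bounds (4.4) and (4.5) differ by the factor $\varepsilon^{-1/2}/120$, and $\log(\varepsilon^tM_0)$ can be evaluated in polynomial time.

For (i), take $\varepsilon:=2^{-\lceil s^{1-\eta/2}\rceil}$. For large $R$ and $m$, (4.1) holds and the gap exceeds $2\exp(2p^{1-\eta})$. For (ii), take $\varepsilon:=s^{-10-8C}$. For large $R$ and $m$, (4.1) holds and the gap exceeds $2p^{2C}$.

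Since $s$ is polynomial in $dm$, the instance has polynomial length in the stated encoding. In either case, an approximation within the stated factor distinguishes YES from NO. ∎

### 4.1. Proofs of the Auxiliary Results for Theorem 4.1

*Proof of Lemma 4.1.* The variable $\Phi$ has the form in Proposition 3.1, with $\theta=0$. Its coefficients are $c_\sigma=0$ and $\zeta_\sigma=1$, except at the visits of the last cycle.

Number the cycles $\ell=0,1,\dots$ backward from time 0. With $\kappa:=1/(8s)$, define $\bar U_\sigma:=c_\sigma+\kappa2^{-\ell}$ for $\sigma$ in cycle $\ell$. We show that the last sum in (3.1), evaluated at $\bar U$, is at most $\kappa2^{-\ell}$. Every queue is emptied in every cycle, so only visits $\sigma'$ in cycles $\ell$ and $\ell-1$ contribute. For each queue, the weights $P_{\sigma\sigma'}$ sum to at most one.

Suppose that $\ell\le1$. At a visit to an element queue we have $\bar U_{\sigma'}\le3$. These queues together contribute at most
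$$d\cdot\frac{3s}{128ds^2-3}\le\frac\kappa4.$$
At a visit to set queue $j$ we have $\bar U_{\sigma'}\le u_0\nu_j+\kappa\le\nu_j(1-1/(4s))$, because $\nu_j\ge1/2$. The m.g.f. of the service time is then at most $4s$. These queues together contribute at most $4sm\varepsilon\zeta=\kappa/4$. The total is at most $\kappa/2\le\kappa2^{-\ell}$.

Suppose that $\ell\ge2$. Then $\zeta_{\sigma'}=1$ and $\bar U_{\sigma'}\le y:=\kappa2^{1-\ell}\le1/4$. All service rates are at least $1/2$, so the sum is at most $H(y)\le2\rho y\le\kappa2^{-\ell}$.

Proposition 3.1 now gives $\log\mathbb E[e^\Phi]\le\sum_{\ell\ge0}s\kappa2^{-\ell}=1/4$. ∎

*Proof of Lemma 4.2.* Let $\chi\in[1/2,2]^d$. Apply (1.1) to $(X_k+1)^{\alpha_k}$ with $\theta=u_0\chi_k/d$, and multiply over $k$. Using (4.2), the identity $p=w+d^{-1}\sum_kx_k$ and the bound $e^2u_0^{-p}\le4e^2\le30$, we obtain
$$s^p\prod_k(X_k+1)^{\alpha_k}\le30M_0\exp\Big(-G(\chi)+u_0\sum_j\nu_j(\chi)W_j+2Y\Big),\tag{4.6}$$
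where
$$\nu_j(\chi):=\frac1d\sum_k\chi_k\omega_{jk},\qquad G(\chi):=\sum_k\alpha_k\log\chi_k-\frac1d\sum_k(\chi_k-1)x_k.$$
This holds pointwise, so $\chi$ may depend on the outcome.

If $J>2t$, take $\chi=(1,\dots,1)$. The right side of (4.6) is then $30M_0\zeta^{-J}e^\Phi$, which gives the claim.

If $J\le2t$, at most $2t$ of the $W_j$ are positive. The corresponding sets therefore miss some element $k_0$. Put
$$\xi:=\frac1{16dm^3},\qquad\xi':=\frac{\xi}{1+1/(dm^2)},\qquad\chi_{k_0}:=1+\xi,\qquad\chi_k:=1-\frac{\xi'}{d-1}\quad(k\ne k_0).$$
If $W_j>0$, then $k_0\notin E_j$. Since $E_j$ is nonempty and $\beta_j\le1$,
$$d\big(\nu_j(\chi)-\nu_j\big)=\xi\beta_j-\xi'\Big(\beta_j+\frac{|E_j|}{(d-1)m^2}\Big)\le0.$$
Next, $\log z\ge(z-1)-(z-1)^2$ for $z\ge1/2$, and $\xi-\xi'\ge\xi/(2dm^2)$. Hence
$$G(\chi)\ge\frac wd(\xi-\xi')-\frac{2s}d\cdot2\xi^2\ge\frac sd\Big(\frac{\xi}{2dm^3}-4\xi^2\Big)=g.$$
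The right side of (4.6) is thus at most $30M_0e^{-g}e^\Phi$. ∎

## 5. Approximation of Moments below the Threshold

We return to general light-tailed distributions and fix $\delta\in(0,1)$. Let $\bar u$ be the smallest positive root of $u-H(u)=(1-\delta)\gamma$. The concave function $u-H(u)$ takes larger values to the right of $\bar u$. Hence $H$ is finite near $\bar u$, and $\varrho:=H'(\bar u)<1$.

Choose $L$ such that $h_k''\le Lh_k'$ and $\psi_i''\le L\psi_i'$ on $[0,\bar u]$ for all $k$ and $i$, and put
$$\Gamma:=1+\frac{\gamma L}{(1-\sqrt\varrho)^2}.$$
Our approximation is
$$\widehat M(\alpha):=\inf_\theta\ e^{\Lambda(\theta)}\prod_{k\text{ observed}}\Big(\frac{\alpha_k}{e\theta_k}\Big)^{\alpha_k},$$
where $\theta_k>0$ for observed queues and $\theta_k=0$ for the others. The logarithm of the objective is convex.

**Theorem 5.1.** *If $p\le(1-\delta)N$, then the following hold.*

*(i) $(1-\Gamma p/N)\,\widehat M(\alpha)\le M(\alpha)\le\widehat M(\alpha)$.*

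*(ii) $q^\alpha\le\widehat M(\alpha)\le q^\alpha\exp\big((1+\Gamma e^\Gamma)p^2/N\big)$.*

*(iii) If the switchover times are deterministic, then $M(\alpha)\ge c\,\widehat M(\alpha)$ for a constant $c>0$ that depends only on $\Gamma$.*

**Theorem 5.2.** *For basic instances with $\rho\le1-\delta$ and $p\le(1-\delta)N$, $\Gamma$ can be bounded in terms of $\delta$ alone. For fixed $\delta$, $\log\widehat M(\alpha)$ can be computed within $2^{-\ell}$ in time polynomial in $\ell$, $1/r_*$ and the binary length of the instance. Consequently, $M(\alpha)$ can be approximated in such time within a factor that depends only on $\delta$.*

The proofs rest on a variance bound that does not involve the size of the system. It is part (iii) of the following lemma, which is proved in Section 5.1. Let
$$\mathcal D:=\Big\{\theta\in\mathbb R_+^K:\sum_k\lambda_k(e^{\theta_k}-1)\le(1-\delta)\gamma\Big\},\qquad\|b\|:=\max_k\frac{|b_k|}{h_k'(\bar u)}.$$

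**Lemma 5.1.** *The function $\Lambda$ is finite in a neighborhood of $\mathcal D$. For $\theta\in\mathcal D$, the following hold.*

*(i) We have $U_\sigma\le\bar u$ for all $\sigma$. Each step of (3.2) is monotone and nonexpansive in $\|\cdot\|$ on nonnegative vectors whose root $y$ is at most $\bar u$. A full cycle multiplies $\|b\|$ by at most $1-r_*(1-\varrho)$.*

*(ii) $\partial_k\Lambda(\theta)\ge e^{\theta_k}q_k$.*

*(iii) For every direction $\xi\in\mathbb R_+^K$,*
$$\partial_\xi^2\Lambda(\theta)\le\Big(\max_k\xi_k+\frac{\Gamma-1}\gamma\sum_k\lambda_ke^{\theta_k}\xi_k\Big)\,\partial_\xi\Lambda(\theta).$$

*Proof of Theorem 5.1.* Throughout, $k$ ranges over the observed queues. Define $\bar\theta_k>0$ by $\bar\theta_ke^{\bar\theta_k}=\alpha_k/q_k$. By (2.2),
$$\bar\theta_k\le p/N,\qquad\sum_k\lambda_k\bar\theta_ke^{\bar\theta_k}\le\gamma p/N.\tag{5.1}$$
Since $e^x-1\le xe^x$, the box $0<\theta_k\le\bar\theta_k$ lies in $\mathcal D$.

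The convex function $F(\theta):=\Lambda(\theta)-\sum_k\alpha_k\log\theta_k$ tends to infinity as any $\theta_k\downarrow0$ in the box. By Lemma 5.1(ii), $\partial_kF\ge0$ on the face $\theta_k=\bar\theta_k$. A minimizer $\theta^*$ over the box therefore has zero gradient and is a global minimizer. Thus
$$m_k:=\partial_k\Lambda(\theta^*)=\alpha_k/\theta_k^*.$$

*Proof of (i).* Let $d\mathbb P^*:=e^{\theta^*\cdot Q-\Lambda(\theta^*)}\,d\mathbb P$ and $Z_k:=Q_k/m_k$. Then $\mathbb E^*[Z_k]=1$ and
$$\frac{M(\alpha)}{\widehat M(\alpha)}=\mathbb E^*\Big[\prod_k\big(Z_ke^{1-Z_k}\big)^{\alpha_k}\Big].\tag{5.2}$$
Parts (iii) and (ii) of Lemma 5.1 give
$$\operatorname{Var}^*(Z_k)\le\frac{1+(\Gamma-1)\lambda_ke^{\theta_k^*}/\gamma}{m_k}\le\frac1{q_k}+\frac{(\Gamma-1)\lambda_k}{\gamma q_k}\le\frac\Gamma N.\tag{5.3}$$
For $z\ge0$, the number $ze^{1-z}$ lies in $[0,1]$ and is at least $1-(z-1)^2$. The product in (5.2) therefore lies between $1-\sum_k\alpha_k(Z_k-1)^2$ and 1. Taking expectations proves (i).

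*Proof of (ii).* The lower bound follows from $\Lambda(\theta)\ge\theta\cdot q$ and (1.1).

For the upper bound, take $\theta$ in the box and let $f(z):=\Lambda(z\theta)$ for $z\in[0,1]$. Then $f'(0)=\theta\cdot q\le p$. Lemma 5.1(iii) and (5.1) give $f''\le(\Gamma p/N)f'$. Hence
$$\Lambda(\theta)\le\theta\cdot\nabla\Lambda(\theta)\le pe^{\Gamma p/N}\le p+\Gamma e^\Gamma p^2/N.\tag{5.4}$$
Evaluating the objective at $\bar\theta$ yields
$$\log\widehat M(\alpha)\le\Lambda(\bar\theta)-p+\sum_k\alpha_k(\log q_k+\bar\theta_k).$$
The claim follows from (5.1) and (5.4).

*Proof of (iii).* With deterministic switchover times, $Q$ is compound Poisson with jumps in $\mathbb Z_+^K$, under both $\mathbb P$ and $\mathbb P^*$. Since $e^{-x}-1+x\le x^2/2$ for $x\ge0$,
$$\mathbb E^*[e^{-z(Z_k-1)}]\le\exp\big(z^2\operatorname{Var}^*(Z_k)/2\big),\qquad z\ge0.$$
By (5.3), $\mathbb P^*(Z_k<1/2)\le e^{-N/(8\Gamma)}$. There are at most $p\le N$ observed queues. Hence there is $N_0=N_0(\Gamma)$ such that the event $A:=\{\min_kZ_k\ge1/2\}$ has $\mathbb P^*(A)\ge1/2$ whenever $N\ge N_0$.

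For $z\ge1/2$ we have $ze^{1-z}\ge e^{-(z-1)^2}$. If $N\ge N_0$, Jensen's inequality conditional on $A$ shows that (5.2) is at least $\frac12e^{-2\Gamma}$.

Suppose that $N<N_0$. All joint cumulants of $Q$ are nonnegative, so $M(\alpha)\ge q^\alpha$. By (ii), the ratio (5.2) is at least $\exp(-(1+\Gamma e^\Gamma)N_0)$. ∎

*Proof of Theorem 5.2.* Let $u^*<\mu$ maximize $u-H(u)$. Concavity and (2.3) give
$$\bar u\le(1-\delta)u^*\le(1-\delta)\mu,\qquad1-\varrho\ge\frac{\delta\gamma}{u^*-\bar u}\ge\delta(1-\sqrt\rho)^2.$$
Here $\psi_i''=0$ and $h_k''(u)/h_k'(u)=2/(\mu_k-u)$, so we may take $L=2/(\delta\mu)$. Therefore
$$\Gamma\le1+8\delta^{-3}(1-\sqrt\rho)^{-4},$$
which is at most an integer $\Gamma_\delta$ depending only on $\delta$.

We minimize $F$ in the variables $\log\theta_k$. It remains convex, because $\Lambda$ is convex and nondecreasing. From $F(\theta^*)\le F(\bar\theta)$ and (5.4), we get $\log(\bar\theta_k/\theta_k^*)\le pe^{\Gamma_\delta}$. The minimizer thus lies in a cube of side $pe^{\Gamma_\delta}$ with upper corner $(\log\bar\theta_k)$. By (5.4), $F$ has Lipschitz constant at most $p(1+e^{\Gamma_\delta})$ there. The corner is obtained from the linear system for $q$, and we round the cube inward.

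To evaluate $\Lambda$, run (3.2). With exponential service times, each step solves a quadratic equation. By Lemma 5.1(i), an accuracy of $\ell$ bits requires a number of cycles polynomial in $\ell$, $1/r_*$ and the input length. If all values are rounded down, the roots stay below $\bar u$ and the errors are not amplified, so polynomially many bits suffice.

Finally, the ellipsoid method minimizes a convex Lipschitz function on a box from approximate function values. Its running time is polynomial in the dimension, the number of bits requested, and the encoding lengths of the box and the Lipschitz constant (Grötschel et al. 1988, Section 4.3, applied to the epigraph). This computes $\log\widehat M(\alpha)$. The last assertion follows from Theorem 5.1(i) and (iii). ∎

### 5.1. Proof of the Auxiliary Result for Theorems 5.1 and 5.2

*Proof of Lemma 5.1(i).* The constant vector $\bar u$ satisfies (3.1) with "$\ge$", because $(1-\delta)\gamma+H(\bar u)=\bar u$. Hence $U_\sigma\le\bar u$.

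The remaining claims follow the contraction argument in Section 4 of HDP. Write $\varrho_k:=h_k'(\bar u)$. Monotonicity of (3.2) is clear. If $b$ and $\tilde b$ have roots $y,\tilde y\le\bar u$ at a visit to queue $k$, then
$$|y-\tilde y|\le(\varrho-\varrho_k)\|b-\tilde b\|+\varrho_k|y-\tilde y|.$$
It follows that
$$|h_k(y)-h_k(\tilde y)|/\varrho_k\le|y-\tilde y|\le\varrho\|b-\tilde b\|,$$
so the step is nonexpansive.

Taking $\tilde b=0$ shows that the new value of $b_k/\varrho_k$ is at most $(1-r)b_k/\varrho_k+r\varrho\|b\|$. Iterating over a cycle gives the factor $1-r_*(1-\varrho)$. Thus $U_\sigma$ decays geometrically and $\Lambda(\theta)<\infty$. The same argument with $\delta/2$ in place of $\delta$ gives finiteness in a neighborhood of $\mathcal D$.

*Proof of (ii).* Each $U_\sigma$ is a smooth function of $\theta$, by (3.2) and the implicit function theorem. The series for $\Lambda$ may be differentiated twice term by term. Indeed, the derivatives of its terms are the means and variances of the contributions of the families, which remain independent under exponential tilting.

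Define
$$\tilde P_{\sigma\sigma'}:=P_{\sigma\sigma'}h'_{k(\sigma')}(U_{\sigma'}),\qquad\phi_\sigma:=\sum_k\lambda_ka_{\sigma k}e^{\theta_k}\xi_k.$$
The row sums of $\tilde P$ are at most $\varrho$. Let $v_\sigma:=\psi_\sigma'(U_\sigma)$ for switchovers and $v_\sigma:=0$ for visits. Define the row vector $\tau:=\sum_{j\ge0}v\tilde P^j$, so that
$$\tau=v+\tau\tilde P.\tag{5.5}$$
All terms below are nonnegative, which justifies rearranging the sums.

Write $\dot U:=\partial_\xi U$. Differentiating (3.1) gives $\dot U=\phi+\tilde P\dot U$. This system is triangular with diagonal entries of $\tilde P$ below one, so
$$\dot U=\sum_{j\ge0}\tilde P^j\phi,\qquad\partial_\xi\Lambda=v\dot U=\tau\phi.$$
In particular, $\partial_k\Lambda(\theta)=\lambda_ke^{\theta_k}\sum_\sigma\tau_\sigma a_{\sigma k}$. The vector $\tau$ is nondecreasing in $\theta$, and $\partial_k\Lambda(0)=q_k$. This proves (ii).

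*Proof of (iii).* Write $\ddot U:=\partial_\xi^2U$, and take squares of vectors componentwise. Differentiating again and using $h_k''\le Lh_k'$ gives
$$\ddot U\le(\max_k\xi_k)\,\phi+L\tilde P(\dot U^2)+\tilde P\ddot U.$$
Together with $\psi_\sigma''\le L\psi_\sigma'$ and (5.5), this yields
$$\partial_\xi^2\Lambda\le Lv(\dot U^2)+v\ddot U\le(\max_k\xi_k)\,\tau\phi+L\,\tau(\dot U^2).\tag{5.6}$$

Put $\|x\|_\tau^2:=\sum_\sigma\tau_\sigma x_\sigma^2$. As in Schur's test, the Cauchy–Schwarz inequality and (5.5) give
$$\|\tilde Px\|_\tau^2\le\varrho\,\tau\tilde P(x^2)\le\varrho\|x\|_\tau^2.$$
Hence $\|\dot U\|_\tau\le\|\phi\|_\tau/(1-\sqrt\varrho)$. Since $a_{\sigma k}\le1$,
$$\|\phi\|_\tau^2\le\Big(\sum_k\lambda_ke^{\theta_k}\xi_k\Big)\tau\phi.$$
Substituting these two bounds into (5.6) proves (iii). ∎

## 6. The Range of the Fluid Approximation

### 6.1. The Fluid Approximation under BEP

Fix a light-tailed system. In the $n$th system, let the switchover time after stage $i$ be the sum of $n$ independent copies of $V_i$. This is a special case of HDP's scaling, and it includes deterministic switchover times. We mark quantities of the $n$th system with a superscript $n$.

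**Corollary 6.1.** *Let $\alpha^n$ have order $p_n$ and be supported on queues with $q_k>0$.*

*(i) If $p_n=o(n)$, then $M^n(\alpha^n)/\widehat M^n(\alpha^n)=1-O(p_n/n)$.*

*(ii) If $p_n=o(\sqrt n)$, then $M^n(\alpha^n)/(nq)^{\alpha^n}=1+O(p_n^2/n)$.*

*(iii) If $q_k>0$, then $\mathbb E[(Q_k^n)^{p_n}]/(nq_k)^{p_n}\to1$ if and only if $p_n=o(\sqrt n)$.*

*Proof.* Since $\psi_i^n=n\psi_i$, the constant $\Gamma$ can be taken independent of $n$. The scale $N^n$ is at least a positive constant times $n$. Parts (i) and (ii), and the sufficiency in (iii), follow from Theorem 5.1.

For necessity, $B_p$ is convex on $\mathbb R_+$. By (3.3) and Jensen's inequality,
$$\mathbb E[(Q_k^n)^p]\ge B_p(nq_k)\ge(nq_k)^p\Big(1+\frac{p(p-1)}{2nq_k}\Big).\qquad∎$$

### 6.2. Other Policies

HDP suggest using powers of the fluid model under other policies, including the base-stock policy. The square-root restriction applies to these as well. In the next statement, $Y^n$ is the content of a queue when the last switchover begins, and its distribution is arbitrary.

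**Proposition 6.1.** *Let $Q^n=Y^n+Z^n$, where $Z^n$ counts the arrivals of a rate-$\lambda$ Poisson process during an independent time $V^n$ with mean $nv$, and $\lambda,v>0$. Assume that $Y^n\ge0$ is independent of $(V^n,Z^n)$. Let $p_n\in\mathbb N$ and $0<x_n=O(n)$. If*
$$\mathbb E[(Q^n)^\ell]/x_n^\ell\to1\qquad\text{for }\ell=p_n-1,\ p_n,\ 2p_n,$$
*then $p_n=o(\sqrt n)$.*

*Proof.* We drop the index $n$ and use a variance bound of the type in Cacoullos (1982). The variable $Z-\lambda V$ has mean zero and variance $\lambda nv$. Poisson summation by parts, conditional on $(Y,V)$, gives
$$\operatorname{Cov}(Q^p,Z-\lambda V)=\mathbb E\big[\lambda V\big((Q+1)^p-Q^p\big)\big]\ge\lambda p\,\mathbb E[VQ^{p-1}]\ge\lambda nvp\,\mathbb E[Q^{p-1}].$$
The last step holds because $\mathbb E[Q^{p-1}\mid V]$ is nondecreasing in $V$. By the Cauchy–Schwarz inequality,
$$\mathbb E[Q^{2p}]-\mathbb E[Q^p]^2\ge\lambda nvp^2\,\mathbb E[Q^{p-1}]^2.$$
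Dividing by $x_n^{2p_n}$ shows that $np_n^2/x_n^2\to0$. ∎

## 7. Conclusion

Under the scaling of Section 6, the fluid approximation of HDP is valid for orders $o(\sqrt n)$, and a convex program extends asymptotic exactness to orders $o(n)$. For exponential service times and deterministic switchover times, with $1-\rho$ and $r_*$ bounded away from zero, the same program is a polynomial-time constant-factor approximation up to order $(1-\delta)N$. Unless P = NP, no polynomial-time scheme reaches order $(1+\delta)N$ on this class, even with an error factor $\exp(p^{1-\eta})$.

The lower bound concerns mixed moments of a growing number of queues. It makes no claim about a fixed system or about marginal moments. The reduction also relies on fractional selection probabilities, and we do not know whether it has an analogue for the exhaustive policy with a cyclic table.

## References

Ahle TD (2022) Sharp and simple bounds for the raw moments of the binomial and Poisson distributions. *Statist. Probab. Lett.* 182. arXiv:2103.17027.

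Arora S, Babai L, Stern J, Sweedyk Z (1997) The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. System Sci.* 54:317–331.

Baldoni V, Berline N, De Loera JA, Köppe M, Vergne M (2011) How to integrate a polynomial over a simplex. *Math. Comp.* 80:297–325.

Bellare M, Goldwasser S, Lund C, Russell A (1993) Efficient probabilistically checkable proofs and applications to approximation. *Proc. 25th ACM STOC*, 294–304.

Cacoullos T (1982) On upper and lower bounds for the variance of a function of a random variable. *Ann. Probab.* 10:799–809.

Choudhury GL, Whitt W (1996) Computing distributions and moments in polling models by numerical transform inversion. *Performance Evaluation* 25:267–292.

Fricker C, Jaibi MR (1994) Monotonicity and stability of periodic polling models. *Queueing Systems* 15:211–238.

Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization*. Springer.

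Gurvits L (2008) Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: One theorem for all. *Electron. J. Combin.* 15:R66.

Hu Y, Dong J, Perry O (2020) Existence and approximations of moments for polling systems under the binomial-exhaustive policy. arXiv:2009.00445.

Kevei P, Wiandt P (2020) Moments of the stationary distribution of subcritical multitype Galton–Watson processes with immigration. arXiv:2002.08848.

Khorunzhiy O (2020) On asymptotic properties of high moments of compound Poisson distribution. arXiv:2007.00379.

Konheim AG, Levy H, Srinivasan MM (1994) Descendant set: An efficient approach for the analysis of polling systems. *IEEE Trans. Commun.* 42:1245–1253.

Natarajan BK (1995) Sparse approximate solutions to linear systems. *SIAM J. Comput.* 24:227–234.

Resing JAC (1993) Polling systems and multitype branching processes. *Queueing Systems* 13:409–426.

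van der Mei RD (1999) Delay in polling systems with large switch-over times. *J. Appl. Probab.* 36:232–243.

Winands EMM (2011) Branching-type polling systems with large setups. *OR Spectrum* 33:77–97.
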